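# Convergence of Delayed Adaptive Methods from a Single Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a two-step proof of the convergence theorem from which Savarese et al. (2019) derive Delayed Adam and AvaGrad, with the same constant and the same random distribution over iterates. The smoothness inequality is summed along each run, and only then is an expectation taken. The theorem assumes that each sample is independent of the normalizer of the output distribution. We use this assumption in its joint form, as the original proof does, and show that under a purely marginal reading the bound fails by an arbitrarily large factor. For bounded learning rates, the assumption can be dropped at the cost of a factor $1+O(T^{-1/4})$.

## 1. Introduction

Adam (Kingma & Ba, 2015) computes its learning rates from the same gradient that they multiply. The resulting bias can prevent convergence (Reddi et al., 2018), and a natural remedy is to fix the rates before drawing the sample. The main theorem of Savarese et al. (2019, Theorem 2) is a non-convex guarantee for such methods. It is expressed through the learning rates actually realized in a run, and this dependence motivates their optimizer AvaGrad.

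The same dependence complicates the proof. An iterate is returned with probability proportional to its smallest learning rate, so the normalizer $Z$ of these probabilities is random. The original argument handles it with three layers of expectation: over the current sample, over all samples given $Z$, and over $Z$. Function values are telescoped inside the middle layer.

We show that these layers are unnecessary, and clarify the role of $Z$:

- **A short proof.** Section 4 proves the theorem from one deterministic inequality and one expectation, with no auxiliary lemmas. Function values are eliminated before any probability enters. The two variants in the original appendix follow from the same lines (Appendix B).

- **The assumption on $Z$.** The original statement writes its independence assumption as $p(Z|s_t)=p(Z)$, and its proof applies it with the current iterate and rates held fixed. We prove the theorem in this joint sense. If the formula is read as marginal independence only, the statement is false (Theorem 1). Section 5 gives a bound with no assumption on $Z$, which covers Delayed Adam and AvaGrad without momentum.

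## 2. Preliminaries

### 2.1. Notation

We write $\odot$ for the coordinate-wise product and $\|\cdot\|$ for the Euclidean norm. The index $t\in\{1,\dots,T\}$ counts iterations, and $i\in\{1,\dots,d\}$ counts coordinates. We abbreviate $\nabla f(w_t)$ to $\nabla_t$.

### 2.2. Stochastic Non-Convex Optimization

The objective is $f(w)=\mathbb E_{s\sim\mathcal D}[f_s(w)]$ on $\mathbb R^d$, with $\nabla f(w)=\mathbb E_{s\sim \mathcal D}[\nabla f_s(w)]$. Throughout, $w_1$ is a fixed starting point, and $M,D,G_\infty$ are positive constants such that, for all $w,w',s$,

$$
\begin{gathered}
f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac M2\|w'-w\|^2,\\
f(w_1)-f(w)\le D,\qquad \|\nabla f_s(w)\|_\infty\le G_\infty .
\end{gathered}
\tag{1}
$$

Let $G_2$ be any bound on $\|\nabla f_s(w)\|$, such as $\sqrt d\,G_\infty$.

A method receives i.i.d. samples $S=(s_1,\dots,s_T)$ from $\mathcal D$ and performs the updates

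$$
w_{t+1}=w_t-\alpha_t\,\eta_t\odot g_t,\qquad g_t=\nabla f_{s_t}(w_t),\qquad \alpha_t=c\,\gamma_t,\qquad c=\sqrt{\frac{2D}{TMG_\infty^2}} .
\tag{2}
$$

Here $\gamma_t\ge0$ and $\eta_t\in[0,\infty)^d$ may depend on the samples. The method is **delayed** if they depend only on $s_1,\dots,s_{t-1}$. Define

$$
a_t=\alpha_t\eta_t,\qquad \ell_t=\min_i a_{t,i},\qquad Z=\sum_t\ell_t,\qquad B=D+\frac{MG_\infty^2}{2}\sum_t\|a_t\|^2 .
$$

The output is $w_\tau$, where $\Pr(\tau=t\mid S)=\ell_t/Z$. This presupposes $Z>0$. Substituting the value of $c$ gives $B=\frac DT\sum_t(1+\gamma_t^2\|\eta_t\|^2)$, and so

$$
\frac BZ=\sqrt{\frac{MDG_\infty^2}{2T}}\cdot\frac{\sum_t\left(1+\gamma_t^2\|\eta_t\|^2\right)}{\sum_t\gamma_t\min_i\eta_{t,i}} .
\tag{3}
$$

## 3. Related Work

Ghadimi & Lan (2013, Theorem 2.1) analyze a randomly selected iterate of SGD with deterministic scalar learning rates. They sum the smoothness inequality along the trajectory before taking expectations. We borrow this order of steps from them. Our observation is that it also accommodates a random normalizer, since an inequality that holds for every run can be divided by $Z$.

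Li & Orabona (2019, Lemma 3) treat matrix-valued rates computed from past samples. In our notation they bound $\mathbb E\sum_t\langle\nabla_t,a_t\odot\nabla_t\rangle$, which involves no normalizer. Separating the rates from the current gradient is also the principle behind AdaShift (Zhou et al., 2019), ACProp (Zhuang et al., 2021) and ADOPT (Taniguchi et al., 2024). Défossez et al. (2020) simplify the analysis of Adam and AdaGrad without a delay, which is a different problem.

Savarese et al. (2019, Appendix B) give the proof that we simplify. The work was later published as Savarese et al. (2021) and revisited by Savarese (2025). Our numbering and comparisons refer to the arXiv paper. We know of no earlier simplification of its proof, and none of the results above is used as a lemma below.

## 4. SGD-like Convergence without Nested Expectations

We first settle what the assumption on $Z$ means. Savarese et al. invoke it once, to obtain

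$$
\mathbb E_S\big[\,\mathbb E_{s_t}[f(w_{t+1})]\;\big|\;Z\,\big]=\mathbb E_S\big[f(w_{t+1})\;\big|\;Z\big].
$$

The inner expectation draws $s_t$ from $\mathcal D$ with $w_t,\alpha_t,\eta_t$ fixed. The step therefore treats $s_t$ as still having law $\mathcal D$ when $Z$ is fixed as well:

$$
\text{for each } t,\quad s_t\text{ is independent of the tuple }(w_t,\alpha_t,\eta_t,Z).
\tag{I}
$$

For a delayed method, (I) is exactly the condition $p(Z|s_t)=p(Z)$ taken conditionally on $(w_t,\alpha_t,\eta_t)$. It also follows if that condition is taken conditionally on all past samples. The conditioning cannot be omitted:

**Theorem 1.** *For every $K>0$, there are a one-dimensional problem satisfying (1) and a delayed method (2) such that $Z$ is independent of each individual $s_t$, and yet*

$$
\mathbb E\|\nabla f(w_\tau)\|^2>K\cdot\mathbb E[B/Z].
$$

*Proof.* Appendix A gives the construction, with $f_s(w)=\cos w-sw$ and $s$ uniform on $\{\pm1\}$. The rates make $Z$ small precisely on runs where the noise stalls the iterate. Flipping all signs leaves $Z$ unchanged, so no single sample carries information about it. ∎

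We now prove the main theorem. The proof does not use Theorem 1.

**Theorem 2** (Savarese et al., 2019). *Under (1) and (I), every method of the form (2) satisfies*

$$
\mathbb E\|\nabla f(w_\tau)\|^2\le\sqrt{\frac{MDG_\infty^2}{2T}}\cdot\mathbb E\left[\frac{\sum_{t=1}^T\left(1+\gamma_t^2\|\eta_t\|^2\right)}{\sum_{t=1}^T\gamma_t\min_i\eta_{t,i}}\right].
$$

*Proof.* By (3), the right-hand side is $\mathbb E[B/Z]$, which we may assume to be finite.

Smoothness and $\|a_t\odot g_t\|\le G_\infty\|a_t\|$ give, for every run,

$$
\sum_t\langle\nabla_t,a_t\odot g_t\rangle\;\le\;\sum_t\Big(f(w_t)-f(w_{t+1})+\frac{MG_\infty^2}{2}\|a_t\|^2\Big)\;\le\;B .
\tag{4}
$$

By (I), integrating out $s_t$ with $(w_t,a_t,Z)$ fixed turns $g_t$ into $\nabla_t$. Hence

$$
\mathbb E\|\nabla f(w_\tau)\|^2
=\sum_t\mathbb E\,\frac{\ell_t\|\nabla_t\|^2}{Z}
\le\sum_t\mathbb E\,\frac{\langle\nabla_t,a_t\odot\nabla_t\rangle}{Z}
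=\sum_t\mathbb E\,\frac{\langle\nabla_t,a_t\odot g_t\rangle}{Z}
\le\mathbb E\,\frac BZ .
\tag{5}
$$

All terms are integrable, because the gradients are bounded and $\sqrt{2DM}\,G_\infty\|a_t\|\le B$ by the AM–GM inequality. ∎

The saving comes from where the sum telescopes. If one averages over $s_t$ first, the differences become $f(w_t)-\mathbb E_{s_t}[f(w_{t+1})]$, and consecutive terms no longer cancel. The original proof restores the cancellation by conditioning on $Z$ and merging the two expectations, and must then remove the conditioning. In (4) the cancellation is never lost, so those steps disappear.

## 5. Delayed Adam and AvaGrad: Dropping the Assumption on $Z$

A delay does not by itself imply (I), because $s_t$ influences later rates and hence $Z$. For bounded rates, inequality (4) also controls the effect of this influence.

**Theorem 3.** *Assume (1), and let (2) be a delayed method with $0<L\le\gamma_t\eta_{t,i}\le H$ for all $t,i$, where $L,H$ are constants. Then, with no assumption on $Z$,*

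$$
\mathbb E\|\nabla f(w_\tau)\|^2\le\left(1+\frac{\kappa}{T^{1/4}}\right)\mathbb E\,\frac BZ,
\qquad
\kappa=\frac{G_2H^{3/2}}{L}\left(\frac{2}{MDG_\infty^2}\right)^{1/4}.
$$

*Proof.* See Appendix C. ∎

The second factor in (3) is now at most $(1+dH^2)/L$, so the rate is $O(1/\sqrt T)$. Savarese et al. also obtain this order without an assumption on $Z$, by changing the output distribution and using worst-case rates (Appendix B.2). Theorem 3 keeps both the original distribution and the dependence on the realized rates.

Delayed Adam and AvaGrad use $\eta_{t,i}=1/(\sqrt{v_{t-1,i}}+\epsilon)$, where $\epsilon>0$ and $v_{t-1,i}\in[0,G_\infty^2]$ is a moving average of past squared gradients. Without momentum, both fall under Theorem 3:

- Delayed Adam with constant $\gamma_t=\gamma>0$ has $L=\gamma/(G_\infty+\epsilon)$ and $H=\gamma/\epsilon$.
- AvaGrad, with $\gamma_t=\sqrt d/\|\eta_t\|$, has $L=\epsilon/(G_\infty+\epsilon)$ and $H=\sqrt d$.

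## 6. Conclusion

The guarantee behind Delayed Adam and AvaGrad follows by dividing a deterministic descent inequality by $Z$ and averaging once. Independence enters through a single equality, and marginal independence is not enough for the conclusion. When the rates are delayed and bounded above and below, the same guarantee holds up to a factor tending to one, whatever the dependence between $Z$ and the samples.

# Appendix

## A. Proof of Theorem 1

Let $s$ be uniform on $\{\pm1\}$, let $f_s(w)=\cos w-sw$, and let $w_1=0$. Then $f(w)=\cos w$, and (1) holds with $M=1$ and $D=G_\infty=2$.

Fix an integer $k>22K$ and set

$$
q=2^{-k^2},\qquad z=\frac\pi2+k+1,\qquad n=\lceil z/q\rceil,\qquad T=1+k^2+n^2 .
$$

The event $A=\{s_2=\dots=s_{k^2+1}=-s_1\}$ has probability $q$. Take $\gamma_t=1$ and $\eta_t=a_t/c$, where

$$
a_t=\begin{cases}
\pi/2, & t=1,\\
1/k, & 2\le t\le k^2+1,\\
1/n^2, & t>k^2+1\text{ and }A\text{ occurs},\\
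1/n, & t>k^2+1\text{ and }A\text{ does not occur}.
\end{cases}
$$

Each $a_t$ depends only on earlier samples, so the method is delayed. On $A$ we have $Z=z$, and otherwise $Z=\pi/2+k+n$.

**Marginal independence.** The map $S\mapsto-S$ preserves both the law of $S$ and the event $A$. Thus $\Pr(A,\,s_t=1)=\Pr(A,\,s_t=-1)=q/2$ for every $t$. Since $Z$ is a function of the indicator of $A$, it is independent of each $s_t$.

**The left-hand side.** The first step gives $w_2=s_1\pi/2$, where $f'(w_2)=-s_1$. At this point the stochastic gradient is $-s_1-s_t$, which vanishes when $s_t=-s_1$. On $A$, therefore, $w_t=w_2$ and $|\nabla_t|=1$ for $2\le t\le k^2+1$. The rates of these steps sum to $k$, so

$$
\mathbb E\|\nabla f(w_\tau)\|^2\ge \frac{qk}{z}.
$$

**The right-hand side.** Every run has $\sum_t a_t^2\le\pi^2/4+2$, and so $B=2+2\sum_ta_t^2\le11$. Hence

$$
\mathbb E\,\frac BZ\le11\left(\frac qz+\frac1n\right)\le\frac{22\,q}{z}.
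$$

The ratio of the two expectations is at least $k/22>K$. ∎

## B. Variants of Theorem 2

### B.1. Adding momentum

Replace $g_t$ in the update by $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$, with $m_0=0$ and deterministic $0\le\beta_{1,t}\le\beta_1<1$. By convexity of norms, $\|m_t\|_\infty\le G_\infty$ and $\|m_t\|\le G_2$. Thus (4) holds with $m_t$ in place of $g_t$. Since $|\langle\nabla_t,a_t\odot m_{t-1}\rangle|\le G_2^2\|a_t\|_\infty$, it follows that

$$
\sum_t(1-\beta_{1,t})\langle\nabla_t,a_t\odot g_t\rangle\le B':=B+G_2^2\sum_t\beta_{1,t}\|a_t\|_\infty .
$$

Under (I), the chain (5) with its $t$-th term weighted by $1-\beta_{1,t}$ gives

$$
\mathbb E\|\nabla f(w_\tau)\|^2\le\frac1{1-\beta_1}\,\mathbb E\,\frac{B'}Z .
$$

Suppose that $\beta_{1,t}=\beta_1/\sqrt t$ and $0<L\le\gamma_t\eta_{t,i}\le H$. Then $B'\le D(1+dH^2)+2\beta_1G_2^2Hc\sqrt T$ and $Z\ge cTL$. As $c\sqrt T$ does not depend on $T$, the rate is $O(1/\sqrt T)$.

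### B.2. Fixing the output distribution in advance

The proof of Theorem 2 works for any weights with $0\le\ell_t\le\min_ia_{t,i}$ and $Z=\sum_t\ell_t>0$. If the weights are deterministic, then $Z$ is constant and (I) holds for every delayed method. For deterministic $\gamma_t$, the choice $\ell_t=\alpha_t\inf_S\min_i\eta_{t,i}$ gives

$$
\mathbb E\|\nabla f(w_\tau)\|^2\le\sqrt{\frac{MDG_\infty^2}{2T}}\cdot\frac{\sum_t\left(1+\gamma_t^2\,\mathbb E\|\eta_t\|^2\right)}{\sum_t\gamma_t\inf_S\min_i\eta_{t,i}},
$$

provided the denominator is positive. Bounding $\mathbb E\|\eta_t\|^2$ by $\sup_S\|\eta_t\|^2$ recovers the unconditional bound of Savarese et al. (2019, Appendix B.2).

## C. Proof of Theorem 3

Put

$$
X_t=\langle\nabla_t,a_t\odot g_t\rangle,\qquad Q_t=\langle\nabla_t,a_t\odot\nabla_t\rangle,\qquad N=\sum_t(Q_t-X_t).
$$

All of these are bounded. Inequality (4) does not use (I), and it gives $\sum_t\ell_t\|\nabla_t\|^2\le\sum_tQ_t\le B+N$. It therefore suffices to show that $\mathbb E[N/Z]\le\kappa T^{-1/4}\,\mathbb E[B/Z]$.

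Because the method is delayed, $Q_t=\mathbb E[X_t\mid s_1,\dots,s_{t-1}]$. The terms of $N$ are thus orthogonal martingale differences, with $\mathbb E(Q_t-X_t)^2\le\mathbb EX_t^2$. By Cauchy–Schwarz,

$$
X_t^2\le Q_t\,\langle g_t,a_t\odot g_t\rangle\le cHG_2^2\,Q_t .
$$

Using $\mathbb EQ_t=\mathbb EX_t$, then (4), and then $B\ge D$, we obtain

$$
\mathbb EN^2\le cHG_2^2\;\mathbb E\sum_tX_t\le cHG_2^2\;\mathbb EB\le\frac{cHG_2^2}{D}\,(\mathbb EB)^2 .
$$

Finally, $cTL\le Z\le cTH$, so

$$
\mathbb E\,\frac NZ\le\frac{\sqrt{\mathbb EN^2}}{cTL}\le G_2\sqrt{\frac{cH}{D}}\cdot\frac{\mathbb EB}{cTL}\le G_2\sqrt{\frac{cH}{D}}\cdot\frac HL\;\mathbb E\,\frac BZ=\frac{\kappa}{T^{1/4}}\;\mathbb E\,\frac BZ .\qquad∎
$$
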